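# Sharp conditions for eigenvalue estimation from high-dimension, low-sample-size data with dependent, heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how large a spiked eigenvalue must be in order to be estimated at the rate $n^{-1/2}$ from high-dimension, low-sample-size (HDLSS) data whose principal components are arbitrarily dependent. Let the smallest spike be of order $d^\alpha$ and let $n\sim d^\gamma$. Suppose that the spiked components have bounded fourth moments and the other components have bounded $p$-th moments, where $2\le p\le4$. We show that the critical exponent is
$$\alpha_*(p,\gamma)=\max\Big\{\frac12-\frac{(3p-4)\gamma}{4p},\ \frac{p-(p-2)\gamma}{2p+4}\Big\}.$$
Above it, a single data-driven, polynomial-time estimator has the same normal limit as the estimator that knows the eigenvectors. Below it, no estimator is uniformly $\sqrt n$-consistent. For $p=2$ this is the condition that the noise-reduction methodology needs for independent components with fourth moments, and for $p>2$ it is strictly weaker. We also give an estimator that is consistent for $\alpha>(1-\gamma)/2$ under finite noise variance, even in the presence of adversarial outliers.

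*Key words:* Asymptotic normality; Cross data matrix; HDLSS; Heavy tails; Instrumental variables; Minimax lower bound; Noise reduction; Principal component analysis.

## 1. Introduction

When variables far outnumber observations, sample eigenvalues absorb noise from all the unspiked directions. Jung and Marron [9] described the resulting inconsistency of PCA. Yata and Aoshima [19] removed the leading bias by the noise-reduction methodology, assuming independent principal components. Their cross-data-matrix methodology [18] dispenses with independence for spikes growing faster than $d^{1/2}$, and both methods were extended to more general spectra in [20]. For data generated from independent entries, Wang and Fan [17] and Cai et al. [5] derived limiting distributions when $d/(n\lambda_j)$ is bounded or tends to zero. In models of the same type, Bloemendal et al. [4] and Seo [16] studied the phase transition at spikes of order $(d/n)^{1/2}$. Nakayama [12] recently gave nonasymptotic bounds for the methods of [18, 19] under independent sub-Gaussian factors, and listed dependent and finite-moment versions as open problems.

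Let $x_1,\dots,x_n$ be i.i.d. $d$-vectors, $d>n$, with mean zero and covariance matrix $\Sigma=\sum_{i=1}^d\lambda_ih_ih_i^\top$. Here $\lambda_1\ge\dots\ge\lambda_d>0$ and the $h_i$ are orthonormal. The sphered components are $z_{ik}=\lambda_i^{-1/2}h_i^\top x_k$, and their distribution may change with $d$. *We never restrict the dependence among $z_{1k},\dots,z_{dk}$.* Our main example is the model of [19],
$$\lambda_i=a_id^{\alpha_i}\ \ (i\le m),\qquad \lambda_{m+1}=O(1),\tag{1}$$
with constants $m\ge1$, $a_i>0$ and $\alpha_1\ge\dots\ge\alpha_m>0$. All limits are taken as $d\to\infty$ and $n\to\infty$. The notation $n=n(d)$ means that $n=\lfloor d^\gamma\rfloor$ with $\gamma\in(0,1)$.

Theorems 3 and 4 of [19] assume that all the $z_{ik}$ are independent with bounded fourth moments. They show that the noise-reduction estimator of a simple eigenvalue $\lambda_j$ is consistent and asymptotically normal when $\alpha_j>1/2$. For $n=n(d)$, their conditions are
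$$\alpha_j>\frac12-\frac\gamma2\ \ \text{(consistency)},\qquad \alpha_j>\frac12-\frac\gamma4\ \ \text{(asymptotic normality)}.\tag{2}$$

We use the following weaker assumption, in which $r$ is a fixed number of leading components and $p\in[2,4]$.

**(A$_p$)** $\max_{i\le r}E(z_{i1}^4)$ and $\max_{i>r}E|z_{i1}|^p$ are bounded.

Note that (A$_2$) asks nothing of the components with $i>r$. We prove that the boundary for $\sqrt n$-estimation under (A$_p$) is
$$\alpha_*(p,\gamma)=\max\Big\{\frac12-\frac{(3p-4)\gamma}{4p},\ \frac{p-(p-2)\gamma}{2p+4}\Big\}.\tag{3}$$
To our knowledge, neither its sufficiency nor its necessity was known. Table 1 compares the conditions.

**Table 1.** The value that the exponent of the smallest spike must exceed.

| Result | Components | Noise moments | Consistency | Asymptotic normality |
|---|---|---|---|---|
| [19] | independent | 4 | $1/2-\gamma/2$ | $1/2-\gamma/4$ |
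| This paper | arbitrary | 2 | $1/2-\gamma/2$ | $1/2-\gamma/4$ (sharp) |
| This paper | arbitrary | $p$ | $1/2-\gamma/2$ | $\alpha_*(p,\gamma)$ (sharp) |
| This paper | arbitrary | 4 | $1/2-\gamma/2$ | $\max(1/2-\gamma/2,\ 1/3-\gamma/6)$ (sharp) |

In Section 2, we give a consistent estimator. In Section 3, we propose *the clipped-instrument methodology* and show its asymptotic normality. In Section 4, we show that (3) cannot be lowered. The proofs are in the Appendix.

## 2. Trimmed cross-data-matrix methodology

In this section, we consider consistency. Fix $r\ge1$ and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. We measure the remaining spectrum by
$$\kappa=\frac{\lambda_{r+1}}{\lambda_r}\quad\text{and}\quad\rho^2=\frac{\sum_{i>r}\lambda_i^2}{n\lambda_r^2}.\tag{4}$$
For an observation $x$, let $z$ be the vector of its first $r$ sphered components, and let $w=\sum_{i>r}h_ih_i^\top x$. Then $E(zz^\top)=I_r$ and $E(zw^\top)=0$. For two observations we have
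$$x^\top x'=z^\top\Lambda z'+w^\top w'.\tag{5}$$

Let $N=\lfloor n/2\rfloor$. The cross data matrix of [18] is $N^{-1}(x_k^\top x_{N+l})_{k,l\le N}$. We write $S_{IJ}$ for its submatrix with rows $I$ and columns $J$, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. With heavy tails, a few rows and columns can create large singular values, so we allow them to be deleted.

**[Trimmed cross-data-matrix methodology]** With $n_0=\lceil n/\log n\rceil$, define
$$\bar\lambda_j=\min\{\sigma_j(S_{IJ}):\ |I|,|J|\ge N-2n_0\}.\tag{6}$$

**Theorem 1.** *Assume that $z_{i1}^2$ is uniformly integrable in $d$ for each $i\le r$, and that $(\kappa+\rho)\log n\to0$. Allow any $n_0$ observations to be replaced by arbitrary vectors, chosen with knowledge of the whole sample. Then*
$$\bar\lambda_j/\lambda_j=1+o_p(1)\qquad(j\le r).$$
*In particular, under (1) with $z_{11}^2,\dots,z_{m1}^2$ uniformly integrable, $\bar\lambda_j$ $(j\le m)$ is consistent under either of the conditions:*

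**(i)** *$\alpha_j\ge1/2$;*

**(ii)** *$n=n(d)$ and $d^{1-2\alpha_j}/n\to0$.*

**Remark 1.** The estimator does not use $r$ or $m$, but the minimization in (6) is combinatorial. The proof finds a good submatrix by Grothendieck's factorization, as Le et al. [10] did for random graphs. Lemma 1 in the Appendix is related to the cut-norm bounds of Rudelson and Vershynin [15].

## 3. Clipped-instrument methodology

By (5), $\Lambda$ is the coefficient in the regression of $x^\top x'$ on $zz'^\top$. We estimate $z$ four times from disjoint data. Two of the estimates serve as regressors and the other two as instruments, so that their errors are not squared into a bias. We control the heavy tails by clipping the product of the instruments.

The method has parameters $r$, a fixed integer $L\ge1$, and two levels $\tau$ and $T$. Divide the sample into $K=2L+11$ folds of size $N=\lfloor n/K\rfloor$, discarding the remainder. We write $\mathbb E_I$ for the average over $x$ in a fold $I$, and $\mathbb E_{IJ}$ for the average over $x$ in $I$ and $x'$ in $J$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|G\|_{\infty\to1}=\max\{a^\top Gb:a,b\in[-1,1]^N\}$.

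To *standardize* a linear map $u:\mathbb R^d\to\mathbb R^r$ is to replace it by $\{\mathbb E_I(uu^\top)\}^{-1/2}u$, where $I$ is an unused fold.

**[Clipped-instrument methodology]**

**(Step 1)** Let $X_1,X_2$ be the $d\times N$ data matrices of the first two folds, and let $G_0=N^{-2}X_1^\top X_2$. For $l=1,2,\dots$, find sign vectors $\mathbf a_l,\mathbf b_l$ and update $G_{l-1}$ so that
$$\pi_l=\mathbf a_l^\top G_{l-1}\mathbf b_l\ge c_0\|G_{l-1}\|_{\infty\to1},\qquad G_l=G_{l-1}-\pi_l^{-1}G_{l-1}\mathbf b_l\mathbf a_l^\top G_{l-1}.\tag{7}$$
Alon and Naor [1] showed that such vectors can be found in polynomial time for an absolute constant $c_0>0$. Standardize $u(x)=N^{-1}[\mathbf a_1,\dots,\mathbf a_r]^\top X_1^\top x$ and call the result $y$.

**(Step 2)** To *refine* $y$ at level $t$, put $f=y1(\|y\|\le t)$, take an unused fold $I$, and standardize
$$u(x)=N^{-1}\sum_{k\in I}f(x_k)x_k^\top x.$$
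Refine successively at the levels $\tau^{l/L}$, $l=1,\dots,L$. Carry out the last refinement four times, with the same input and different folds, to obtain $y_1,\dots,y_4$.

**(Step 3)** Let $I$ and $J$ be the two remaining folds, and let
$$\Psi(x,x')=y_3(x)y_4(x')^\top\min\Big\{1,\frac{T}{\|y_3(x)\|\,\|y_4(x')\|}\Big\}.\tag{8}$$
Find the $r\times r$ matrix $\hat B$ that solves the linear equations
$$\mathbb E_{IJ}\big[\Psi(x,x')\{x^\top x'-y_1(x)^\top\hat By_2(x')\}\big]=0.\tag{9}$$
Record the $j$-th largest modulus among the eigenvalues of $\hat B\,\mathbb E_J(y_2y_1^\top)$. Record $0$ if any required inverse fails to exist.

**(Step 4)** Repeat Steps 1–3 for the $K$ cyclic shifts of the folds. Let $\check\lambda_j$ be the average of the recorded values.

We first allow a general spectrum. We call $\lambda_j$ *separated* if $\liminf\min_{i\ne j}|\lambda_i/\lambda_j-1|>0$. Under (1), this means that $\lambda_j$ has multiplicity one. The levels $\tau$ and $T$ may depend on the first two folds of each run, in which case the conditions below are understood in probability.

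**Theorem 2.** *Assume (A$_p$) and the conditions:*

**(C-i)** *$\tau\to\infty$, $\tau^2\le T\le n^{1/2}$ eventually, and $\kappa^L\tau=O(1)$;*

**(C-ii)** *$n^{1/2}\kappa^2/\tau^2\to0$ and $n^{1/2}\kappa(\log n)/T\to0$;*

**(C-iii)** *$n^{2/p-1/2}\tau^2\rho^2\to0$ and $T^{4/p}\rho^2\to0$.*

*Then $\check\lambda_j/\lambda_j=1+O_p(n^{-1/2})$ for every $j\le r$. If $\lambda_j$ is separated, then*
$$\frac{\check\lambda_j}{\lambda_j}=\frac1n\sum_{k=1}^nz_{jk}^2+o_p(n^{-1/2}).\tag{10}$$
*If, further, $z_{j1}^4$ is uniformly integrable and $M_j=\mathrm{Var}(z_{j1}^2)$ is bounded away from zero, then*
$$\sqrt{\frac n{M_j}}\Big(\frac{\check\lambda_j}{\lambda_j}-1\Big)\Rightarrow N(0,1).$$

By (10), $\check\lambda_j$ is asymptotically equivalent to $n^{-1}\sum_k(h_j^\top x_k)^2$. The uniform integrability is automatic when the law of $z_{j1}$ does not depend on $d$.

Given a proxy $\bar\kappa$ for $\kappa$, we choose
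$$\tau^2=(1+n^{1/2}\bar\kappa^2)\log^2n,\qquad T=(1+n^{1/2}\bar\kappa)\log^2n.\tag{11}$$
Let $\hat m$ be the smallest $l\ge1$ such that $\pi_{l+1}\le(d/n)^{1/2}\log n$. The following is our main result. Its estimator needs no knowledge of $m$, $p$ or the $\alpha_i$.

**Theorem 3.** *Assume (1), and (A$_p$) with $r=m$ for some $p\in[2,4]$. Compute $\check\lambda_j$ with $r=\hat m$, $L=1$ and $\bar\kappa=1/\pi_{\hat m}$ in (11). Then the conclusions of Theorem 2 hold for $j=1,\dots,m$ under either of the conditions:*

**(i)** *$\alpha_m\ge1/2$;*

**(ii)** *$n=n(d)$ and $\alpha_m>\alpha_*(p,\gamma)$.*

We can also estimate $\lambda_j$ when some later spikes are too weak for Theorem 3.

**Corollary 1.** *Assume (1) and that all the $z_{i1}$ have uniformly bounded fourth moments. For $j\le m$, let $r$ be the last index with $\alpha_r=\alpha_j$. Let $0<g\le\alpha_r-\alpha_{r+1}$, where $\alpha_{m+1}=0$. Take $L\ge1/(4g)$ and $\bar\kappa=d^{-g}$ in (11). Then the conclusions of Theorem 2 hold for $\lambda_j$ under either of the conditions:*

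**(i)** *$\alpha_j\ge1/2$;*

**(ii)** *$n=n(d)$ and $\gamma>\max(1-2\alpha_j,\ 2-4\alpha_j-2g)$.*

**Remark 2.** Theorem 4 of [19] needs independence and $\gamma>2-4\alpha_j$. Corollary 1 removes the first requirement and weakens the second for every admissible $g$. For a single spike of order $d^{2/5}$, the condition $\gamma>2/5$ becomes $\gamma>1/5$. For a single spike of order $d^{1/4}$, no $\gamma<1$ satisfies the normality condition in (2), whereas we need only $\gamma>1/2$.

**Remark 3.** Several ingredients have earlier sources. Deflation by sign vectors as in (7) is the taxicab decomposition of Choulakian [7]. Anatolyev and Mikusheva [2] used estimates from one subsample as instruments for estimates from another in factor models. Chen et al. [6] and Bao et al. [3] used non-symmetric matrices to avoid eigenvalue bias. Clipping the product in (8) is analogous to the hyperbolic truncation of Robins et al. [14]. Step 4 is the usual cross-fitting.

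**Remark 4.** When the mean is unknown, the results apply to the $\lfloor n/2\rfloor$ vectors $(x_{2k}-x_{2k-1})/\sqrt2$, at the cost of a larger limiting variance. The method uses at least 13 folds, and we make no claim about its accuracy for very small $n$.

## 4. Optimality of the conditions

In this section, we show that Theorem 3 is sharp already for one spike. Let $\mathcal P_d(\alpha,p)$ be the class of mean-zero distributions on $\mathbb R^d$ such that $\lambda_1\in[d^\alpha/2,2d^\alpha]$, $\lambda_2=\dots=\lambda_d\in[1,2]$ and, in some eigenbasis, $E(z_{11}^4)\le10$ and $\max_{i\ge2}E|z_{i1}|^p\le10$.

**Theorem 4.** *Let $p\in[2,4]$, $n=n(d)$ and $0<\alpha<\alpha_*(p,\gamma)$. There exists $\delta>0$ such that*
$$\liminf_{d\to\infty}\ \inf_{\hat\lambda}\ \sup_{P\in\mathcal P_d(\alpha,p)}P\Big(\Big|\frac{\hat\lambda}{\lambda_1}-1\Big|>n^{\delta-1/2}\Big)\ge\frac12,$$
*where the infimum is over all estimators. The bound is attained on mixtures of two centered normal distributions for which $z_{11}^4$ is uniformly integrable and $M_1\to2$.*

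**Remark 5.** We have $\alpha_*(p,\gamma)>(1-\gamma)/2$ unless $p=4$ and $\gamma\le1/2$. In all other cases there is therefore a range of spikes that can be estimated consistently but not at the rate $n^{-1/2}$. The two terms in (3) have different causes. The first arises because a few very noisy observations can hide their own large scores. The second arises because a small subpopulation can hide a correlation between its scores and one noise direction.

**Remark 6.** Theorem 4 does not apply to smaller classes, such as those with independent components. We do not settle the case $\alpha=\alpha_*$, the exact minimax rate below $\alpha_*$, or the optimality of Corollary 1 when $r<m$.

## A. Appendix

Throughout, $C$ and $c$ are positive constants, and "w.h.p." means with probability tending to one. For a function $g$ that may depend on the data, $E_xg$ and $\|g\|_q=(E_x\|g\|^q)^{1/q}$ are computed for a new observation $x$, with the data held fixed. We use the conditional Markov inequality without comment.

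Until the proof of Theorem 3, we rescale the data so that $\lambda_r=1$. Then $\Sigma_*=E(ww^\top)$ has largest eigenvalue $\kappa$, and $\mathrm{tr}(\Sigma_*^2)=n\rho^2$. For the two halves of the sample, or the first two folds, let $Z_1,Z_2$ and $W_1,W_2$ be the matrices whose columns are the vectors $z$ and $w$.

**Lemma 1.** *Under second moments alone,*
$$N^{-1}\max_{a\in[-1,1]^N}\|\Sigma_*^{1/2}W_1a\|=O_p(\kappa+\rho),\qquad N^{-2}\|W_1^\top W_2\|_{\infty\to1}=O_p(\kappa+\rho).$$

*Proof.* Let $\epsilon_k$ be independent random signs. For a bounded set $\mathcal U\subset\mathbb R^d$, symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] give
$$E\sup_{u\in\mathcal U}\sum_{k=1}^N|u^\top w_k|\le N\sup_{u\in\mathcal U}\|\Sigma_*^{1/2}u\|+4E\sup_{u\in\mathcal U}\Big|u^\top\sum_{k=1}^N\epsilon_kw_k\Big|.$$
Take $\mathcal U=\{\Sigma_*^{1/2}v:\|v\|\le1\}$. The left side is $E\max_a\|\Sigma_*^{1/2}W_1a\|$, and the right side is at most $N\kappa+4(Nn)^{1/2}\rho$. This gives the first claim.

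Next, condition on $W_1$ and apply the inequality to the columns $w'_l$ of $W_2$ with $\mathcal U=W_1[-1,1]^N$. The first term on the right is controlled by the first claim. The second has expectation $4\sum_kE|w_k^\top\sum_l\epsilon_lw_l'|\le4N(Nn)^{1/2}\rho$. □

*Proof of Theorem 1.* Grothendieck's factorization theorem [13, Section 2] states that, for an absolute constant $K_G$, every real matrix $G$ admits probability vectors $\mu,\mu'$ such that
$$|a^\top Gb|\le K_G\|G\|_{\infty\to1}\Big(\sum_k\mu_ka_k^2\Big)^{1/2}\Big(\sum_l\mu_l'b_l^2\Big)^{1/2}\quad\text{for all }a,b.$$
Apply it to $G=N^{-1}W_1^\top W_2$, formed from the original sample. Delete the indices of weight greater than $1/n_0$, and those of the replaced observations. The remaining sets $I_0,J_0$ have at least $N-2n_0$ elements. By Lemma 1,
$$\sigma_1(G_{I_0J_0})\le K_G\|G\|_{\infty\to1}/n_0=O_p\{(\kappa+\rho)\log n\}=o_p(1).$$

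Uniform integrability gives $N^{-1}Z_1Z_1^\top=I_r+o_p(1)$. For every $t>0$, deleting at most $4n_0$ columns changes this matrix by at most
$$4n_0t/N+N^{-1}\sum_k\|z_k\|^21(\|z_k\|^2>t).$$
The change is thus $o_p(1)$ uniformly over such deletions, and the same holds for $Z_2$. By (5) and Weyl's inequality,
$$\sigma_j(S_{I\cap I_0,J\cap J_0})=\lambda_j\{1+o_p(1)\}$$
uniformly over the pairs $(I,J)$ in (6). Passing to a submatrix cannot increase $\sigma_j$, which bounds $\bar\lambda_j$ from below. The pair $(I_0,J_0)$ bounds it from above.

Under (1), let $r$ be the last index with $\alpha_r=\alpha_j$. Then $\kappa=O(d^{-c})$ and $\rho^2=O\{(1+d^{1-2\alpha_j})/n\}$, so (i) or (ii) gives $\kappa+\rho=O(n^{-c})$. □

In Lemmas 2–6 we assume (A$_p$).

**Lemma 2.** *Assume that $\kappa+\rho\to0$. Then $c\lambda_l\le\pi_l\le C\lambda_l$ for $l\le r$ w.h.p., and $\pi_{r+1}=O_p\{(\kappa+\rho)\lambda_r\}$. The map $u$ of Step 1 can be written w.h.p. as $P_0\Lambda\hat z$, where $P_0$ is invertible and $\|\hat z-z\|_2=O_p(\kappa+\rho)$.*

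*Proof.* Let $A_*$ have rows $C_0^{-1}z_k^\top1(\|z_k\|\le C_0)$ for $k$ in the first fold, and define $B_*$ likewise from the second fold. Their entries lie in $[-1,1]$. For a large constant $C_0$, both $N^{-1}Z_1A_*$ and $N^{-1}Z_2B_*$ dominate $(2C_0)^{-1}I_r$ w.h.p. By (5) and Lemma 1, $\sigma_l(A_*^\top G_0B_*)\ge c\lambda_l$ for $l\le r$ w.h.p. Since $G_0-G_{l-1}$ has rank less than $l$,
$$r\|G_{l-1}\|_{\infty\to1}\ge\sigma_1(A_*^\top G_{l-1}B_*)\ge\sigma_l(A_*^\top G_0B_*).$$
Hence $\pi_l\ge c\lambda_l$ w.h.p.

For $l\le r+1$, put $A=[\mathbf a_1,\dots,\mathbf a_l]$, $B=[\mathbf b_1,\dots,\mathbf b_l]$, $P_0=N^{-1}A^\top Z_1^\top$ and $Q_0=N^{-1}B^\top Z_2^\top$. The entries of $P_0$ and $Q_0$ are bounded by 2 w.h.p., and
$$A^\top G_0B=P_0\Lambda Q_0^\top+O_p(\kappa+\rho).$$
Thus the $i$-th singular value of $A^\top G_0B$ is at most $C\lambda_i$ w.h.p. for $i\le r$, and is $O_p(\kappa+\rho)$ for $i=r+1$. The recursion (7) performs Gaussian elimination on this matrix, so its determinant is $\pi_1\cdots\pi_l$. Together with the lower bounds, this gives the upper bounds on $\pi_l$.

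Now take $l=r$. The determinant is at least $c\lambda_1\cdots\lambda_r$, so $\sigma_i(A^\top G_0B)\ge c\lambda_i$ for every $i$. By Weyl's inequality, the same holds w.h.p. for $P_0\Lambda Q_0^\top$. Therefore $|\det P_0\det Q_0|\ge c$ and $\|P_0^{-1}\|\le C$ w.h.p. Finally, $u=P_0\Lambda z+N^{-1}A^\top W_1^\top w$, and the last term has $L^2$ norm $O_p(\kappa+\rho)$ by Lemma 1. □

From here through the proof of Theorem 2, we assume (C-i)–(C-iii). They imply $\kappa\to0$ and $\tau\rho\to0$. Define
$$s(x)=N^{-1}w^\top\Sigma_*w,\qquad(\mathcal Ng)(x)=E_{x'}\{g(x')w'^\top w\}.$$
The operator $\mathcal N$ is self-adjoint on $L^2$, has norm $\kappa$, and satisfies $\mathcal Nz=0$. These facts and Minkowski's inequality give, for every matrix $R$,
$$\|\mathcal Ng\|_2=\|\Sigma_*^{1/2}E_x(wg^\top)\|\le\kappa\|g-Rz\|_2,\qquad\|s\|_{p/2}\le C\rho^2.\tag{12}$$
If $\|R\|\le C$, the inequality $\|y\|\le2\max(\|Rz\|,\|y-Rz\|)$ gives, for all $t>0$,
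$$\|y1(\|y\|>t)\|_2\le\big\|\min(\|y\|,\|y\|^2/t)\big\|_2\le C(\|y-Rz\|_2+1/t).\tag{13}$$

We say that $y$ has *accuracy* $\eta$ if $y=R\hat z$ with $R^\top R=I_r+o_p(1)$ and $\|\hat z-z\|_2=O_p(\eta)$. Suppose that $u$ is an invertible matrix times $\hat z$, and that $\|\hat z-z\|_2=o_p(1)$. Then its standardization is $R\hat z$ with
$$R^\top R=\{\mathbb E_I(\hat z\hat z^\top)\}^{-1}=I_r+o_p(1).$$
Hence Step 1 gives accuracy $\kappa+\rho=O_p(\tau^{-1/L})$.

**Lemma 3.** *Let $y$ have accuracy $1/t$, where $t\to\infty$ and $t\le\tau$. Its refinement at level $t$ is w.h.p. $R'\hat z$, where $R'^\top R'=I_r+o_p(1)$ and*
$$\hat z=z+\Lambda^{-1}P^{-1}\xi,\qquad\xi=\beta+Dw,\qquad\beta=\mathcal Nf.\tag{14}$$
*Here $P^\top P=I_r+o_p(1)$, $\|\beta\|_2=O_p(\kappa/t)$ and $\|Dw\|_2=o_p(T^{-1/2})$. Conditionally on the earlier folds, $E\|Dv\|^2\le t^2v^\top\Sigma_*v/N$ for every fixed $v\in\mathbb R^d$.*

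*Proof.* Let $R$ be the matrix associated with $y$. By (13), $\|f-Rz\|_2=O_p(1/t)$. Since $\|f\|\le\|Rz\|+\min(\|y-Rz\|,t)$, we also have $\|f\|_4=O_p(1)$.

Put $P=\mathbb E_I(fz^\top)=R+o_p(1)$ and $D=(\mathbb E_I-E_x)(fw^\top)$. By (5), $u=P\Lambda z+\beta+Dw$, which gives (14). The bound on $\beta$ follows from (12), and the bound on $Dv$ from $\|f\|\le t$. By Hölder's inequality, the conditional mean of $\|Dw\|_2^2$ is at most
$$E_x(\|f\|^2s)\le C\rho^2t^{8/p-2}\|f\|_4^{4-8/p}=O_p(\rho^2T^{4/p-1})=o_p(1/T).$$
The claim on $R'$ now follows from the preceding paragraph. □

By (C-i), a refinement at level $\tau^{l/L}$ with $l<L$ yields accuracy $\tau^{-(l+1)/L}$. Hence Lemma 3 applies at every level. Let $\mathcal F$ be the $\sigma$-field of the folds used before the four final refinements. Given $\mathcal F$, these refinements are independent. Write them as $y_a=R_a\hat z_a$, with $P_a,D_a,\xi_a$ as in (14). They share one $\mathcal F$-measurable function $\beta$, and $\|\beta\|_2^2=o_p(n^{-1/2})$ by (C-ii).

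Let $\mathcal E=\{x:\|\beta\|^2+\tau^2s\le n^{1/2}\}$, and put
$$V_0^2=(\|\beta\|^2+\tau^2s)1_{\mathcal E},\qquad V^2=\|z\|^2+V_0^2.$$
By (12) and (C-iii),
$$nE_x1_{\mathcal E^c}+\|V_0\|_4^4\le C\big\{n^{1/2}\|\beta\|_2^2+(n^{2/p-1/2}\tau^2\rho^2)^{p/2}\big\}=o_p(1).\tag{15}$$
Thus $\|V\|_4=O_p(1)$ and $\|z1_{\mathcal E^c}\|_2=o_p(n^{-1/4})$. Moreover, the folds $I$ and $J$ of Step 3 lie in $\mathcal E$ w.h.p.

We may therefore set $y_a=\hat z_a=0$ outside $\mathcal E$. We also set $y_a=\hat z_a=0$ everywhere unless $\sigma_1(R_a)\le2$ and $\sigma_r(P_a)\ge1/2$. W.h.p., these changes affect neither the estimator nor the validity of (14) on $I\cup J$. They also preserve conditional independence. Put $\hat z_0=z1_{\mathcal E}$. Since $T\le n^{1/2}$, Lemma 3 gives
$$\|\hat z_a-z\|_2=o_p(T^{-1/2}),\qquad E\{\|\hat z_a(x)\|^2\mid\mathcal F\}\le CV(x)^2\qquad(a=0,\dots,4),\tag{16}$$
and $\|y_a\|\le2\|\hat z_a\|$ for $a\ge1$.

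**Lemma 4.** *Let $b\in\{1,\dots,4\}$.*

**(a)** *Let $g$ be a real function that vanishes outside $\mathcal E$ and depends neither on the fold $J$ nor on the $b$-th refinement. Suppose that $\inf_v\|g-v^\top z\|_2=O_p(T^{-1/2})$ and $E_x(g^2V_0^2)=o_p(1)$. Then $\mathbb E_J(gD_bw)=o_p(n^{-1/2})$.*

**(b)** *We have $\mathbb E_J(\hat z_a\beta^\top)=o_p(n^{-1/2})$ for all $a$, and $\mathbb E_J(\hat z_a\xi_b^\top)=o_p(n^{-1/2})$ for $a\ne b$.*

*The same statements hold with $I$ in place of $J$.*

*Proof.* (a) The quantity equals $D_b\bar v$, where $\bar v=\mathbb E_J(gw)$. Integrate its squared norm first over $D_b$ and then over $J$. By Lemma 3 and (12), the result is at most
$$\frac{\tau^2}N\{\|\mathcal Ng\|_2^2+E_x(g^2s)\}\le\frac1N\{O_p(\tau^2\kappa^2/T)+E_x(g^2V_0^2)\}=o_p(1/n).$$

(b) Since $E_x(z\beta^\top)=0$, the mean of $\hat z_0\beta^\top$ has norm at most $\|z1_{\mathcal E^c}\|_2\|\beta\|_2=o_p(n^{-1/2})$. Its second moment is at most $\|z\|_4^2\|V_0\|_4^2=o_p(1)$. This proves the first claim for $a=0$.

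For $a\ge1$, use (14), the bound $\mathbb E_J\|\beta\|^2=o_p(n^{-1/2})$, and part (a) for the coordinates of $\beta1_{\mathcal E}$. For the second claim, apply part (a) to the coordinates of $\hat z_a$. Its hypotheses follow from (15) and (16). □

**Lemma 5.** *It holds that $\mathbb E_{IJ}\{\Psi(x,x')w^\top w'\}=o_p(n^{-1/2})$.*

*Proof.* Put $F=\Psi w^\top w'$, $F_1=E_{x'}F$ and $F_2=E_xF$. Hoeffding's decomposition gives
$$\mathbb E_{IJ}F=\mathbb E_IF_1+\mathbb E_JF_2-E_xF_1+H,$$
where the conditional mean of $\|H\|^2$ is at most $N^{-2}E_xE_{x'}\|F\|^2$.

Let $U=\min(V^4,T^2)$. By (16) and the conditional independence of $y_3$ and $y_4$,
$$E\{\|\Psi(x,x')\|^2\mid\mathcal F\}\le\min\{CV(x)^2V(x')^2,T^2\}\le C\{U(x)+U(x')\}.$$
Since $E_{x'}(w^\top w')^2=Ns(x)$, Hölder's inequality and (C-iii) give
$$E(\|H\|^2\mid\mathcal F)\le CN^{-1}E_x(Us)\le CN^{-1}\rho^2T^{4/p}\|V\|_4^{4-8/p}=o_p(1/n).$$
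The term $F_2$ is symmetric to $F_1$. It remains to show that $\mathbb E_IF_1$ and $E_xF_1$ are $o_p(n^{-1/2})$.

For $t>0$, define
$$\phi_t=\|y_3\|^{-1}y_31(\|y_3\|>t),\qquad g_t=y_41(\|y_4\|\le T/t).$$
Then $\Psi(x,x')=\int_0^\infty\phi_t(x)g_t(x')^\top dt$, so that $F_1=\int_0^\infty\phi_t(\mathcal Ng_t)^\top dt$. Split this integral at $T^{1/2}$ as $F_1=F_<+F_>$. By (12), (13) and (16), the following bounds hold w.h.p. simultaneously in $t$:
$$\|\mathcal Ng_t\|_2\le C\kappa\min(1,T^{-1/2}+t/T)\ \ (t>0),\qquad\|\phi_t\|_2\le C\min(1,t^{-2})\ \ (t\le T^{1/2}).\tag{17}$$
Given $\mathcal F$, the first event depends only on the fourth refinement, and the second only on the third. From (16) we also have, for each $x$,
$$E\{\|\phi_t(x)\|\mid\mathcal F\}\le CV(x)^2/t^2,\qquad E\{\|y_4(x)-g_t(x)\|\mid\mathcal F\}\le CV(x)^2t/T.\tag{18}$$

We first consider $F_>$. On the first event in (17), integrate over the third refinement and apply the Cauchy–Schwarz inequality in $x$. The conditional mean of $\|F_>\|_1$ is at most
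$$C\|V\|_4^2\,\kappa\int_{T^{1/2}}^\infty t^{-2}\min(1,t/T)\,dt=O_p\Big(\frac{\kappa\log n}T\Big)=o_p(n^{-1/2}).$$
This bounds both $\mathbb E_IF_>$ and $E_xF_>$.

We next consider $F_<$. Since $\|\phi_t(x)\|\le1$, (17) gives $\|F_<\|_2\le C\kappa$ w.h.p. Hence $(\mathbb E_I-E_x)F_<=o_p(n^{-1/2})$. Let $\bar y=\int_0^{T^{1/2}}\phi_t\,dt$, which is $y_3$ clipped at norm $T^{1/2}$. As $\mathcal N$ is self-adjoint and $\mathcal Nz=0$,
$$E_xF_<=E_x\big[\{\mathcal N(\bar y-R_3z)\}(y_4-R_4z)^\top\big]-\int_0^{T^{1/2}}E_x\{(\mathcal N\phi_t)(y_4-g_t)^\top\}\,dt.$$
The first term is $O_p(\kappa/T)$ by (13) and (16). For the second, work on the second event in (17) and integrate over the fourth refinement. By (18), its norm has conditional mean at most
$$C\|V\|_4^2\,\kappa\int_0^{T^{1/2}}\min(1,t^{-2})\frac tT\,dt=O_p\Big(\frac{\kappa\log n}T\Big).$$
Both terms are $o_p(n^{-1/2})$ by (C-ii). □

**Lemma 6.** *Let $q$ be a coordinate of $\hat z_1$ and $q'$ a coordinate of $\xi_2$, or let $q$ be a coordinate of $\xi_1$ and $q'$ a coordinate of $\hat z_0$. Then $\mathbb E_{IJ}\{\Psi(x,x')q(x)q'(x')\}=o_p(n^{-1/2})$.*

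*Proof.* We treat the first case. The second follows by exchanging $(I,y_3)$ with $(J,y_4)$ and replacing $(\hat z_1,\xi_2)$ by $(\hat z_0,\xi_1)$.

Let $Q=\mathbb E_I\{|q|(\|y_3\|+\|y_3\|^2)\}$. By (16) and conditional independence, $E(Q\mid\mathcal F)\le CE_x(V^2+V^3)$, so $Q=O_p(1)$. Write
$$g(x')=\mathbb E_I\{\Psi(\cdot,x')q\}=\mathbb E_I(qy_3)\,y_4(x')^\top-g_*(x').$$
With $\omega=\|y_3(x)\|\,\|y_4(x')\|$, we have
$$\|\Psi(x,x')-y_3(x)y_4(x')^\top\|\le\min(\omega,\omega^2/T).\tag{19}$$
Hence $\|g\|\le Q\|y_4\|$ and $\|g_*\|\le Q\min(\|y_4\|,\|y_4\|^2/T)$.

By (13), (15) and (16), the entries of $g$ satisfy the hypotheses of Lemma 4(a) with $b=2$. This handles the part $D_2w$ of $\xi_2$. For the part $\beta$, Lemma 4(b) gives $\mathbb E_J(y_4\beta^\top)=o_p(n^{-1/2})$. Finally,
$$\mathbb E_J(\|g_*\|\,\|\beta\|)\le\frac QT\,\mathbb E_J(\|y_4\|^2\|\beta\|)=O_p\Big(\frac{\|V\|_4^2\|\beta\|_2}T\Big)=O_p\Big(\frac\kappa T\Big)=o_p(n^{-1/2}).\qquad\square$$

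*Proof of Theorem 2.* Consider the linear map $\mathcal L(B)=\mathbb E_{IJ}\{\Psi(x,x')\,\hat z_1(x)^\top B\hat z_2(x')\}$. By (19) and (16), it differs from $\mathbb E_I(y_3\hat z_1^\top)B\,\mathbb E_J(\hat z_2y_4^\top)$ by at most
$$T^{-1}\|B\|\,\mathbb E_I(\|y_3\|^2\|\hat z_1\|)\,\mathbb E_J(\|y_4\|^2\|\hat z_2\|)=O_p(1/T)\|B\|.$$
Thus $\mathcal L(B)=R_3BR_4^\top+o_p(1)\|B\|$ uniformly in $B$, and $\mathcal L$ has a bounded inverse w.h.p.

By (5) and (14), we have w.h.p. on $I\times J$ that
$$x^\top x'-\hat z_1(x)^\top\Lambda\hat z_2(x')=w^\top w'-\hat z_1(x)^\top P_2^{-1}\xi_2(x')-\{P_1^{-1}\xi_1(x)\}^\top\hat z_0(x').$$
Put $B'=R_1^\top\hat BR_2$. Equation (9) and Lemmas 5 and 6 give $\mathcal L(B'-\Lambda)=o_p(n^{-1/2})$. Since $\lambda_r=1$, it follows that $B'=\Lambda\{I_r+o_p(n^{-1/2})\}$.

By (14) and Lemma 4(b), $\mathbb E_J(\hat z_2\hat z_1^\top)=\mathbb E_J(zz^\top)+o_p(n^{-1/2})$. The matrix $\hat B\,\mathbb E_J(y_2y_1^\top)$ is therefore similar to
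$$B'\,\mathbb E_J(\hat z_2\hat z_1^\top)=\Lambda(I_r+\Delta),\qquad\Delta=\mathbb E_J(zz^\top)-I_r+o_p(n^{-1/2}).$$

Let $\eta=\max_i\sum_l|\Delta_{il}|=O_p(n^{-1/2})$. By Gershgorin's theorem, the eigenvalues of $\Lambda(I_r+t\Delta)$, $0\le t\le1$, lie in the discs $|\mu-\lambda_i|\le\eta\lambda_i$. By continuity in $t$, the $j$-th largest modulus stays in the connected component of $\bigcup_i[(1-\eta)\lambda_i,(1+\eta)\lambda_i]$ that contains $\lambda_j$. It therefore equals $\lambda_j\{1+O(\eta)\}$, which proves the first claim.

Suppose now that $\lambda_j$ is separated. The corresponding eigenvalue $\mu$ lies in the $j$-th disc w.h.p. Take an eigenvector $v$ with $\max_i|v_i|=1$. The equations $(\mu-\lambda_i)v_i=\lambda_i(\Delta v)_i$ give $|v_i|\le C\eta$ for $i\ne j$. Hence $|v_j|=1$, and
$$|\mu|/\lambda_j=1+\Delta_{jj}+O(\eta^2)=N^{-1}\sum_{k\in J}z_{jk}^2+o_p(n^{-1/2}).$$
Each fold serves once as $J$, and fewer than $K$ observations are discarded. Averaging gives (10). The normal limit follows from Lindeberg's theorem. □

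*Proof of Theorem 3 and Corollary 1.* Suppose that $\kappa=O_p(\bar\kappa)$ and $\bar\kappa=O_p(d^{-c})$. Then (11) satisfies (C-ii) and the first two parts of (C-i). It also satisfies (C-iii), with any $\bar\rho$ in place of $\rho$, provided that
$$n^{2/p}\bar\rho^2\max(n^{-1/2},\bar\kappa^{4/p})\log^4n\to0.\tag{20}$$

For Theorem 3, put $\bar\rho^2=d^{1-2\alpha_m}/n$. Then $\rho=O(\bar\rho)$, and $\kappa=O(d^{-\alpha_m})=O(\bar\rho)$ because $n<d$. Since $\alpha_*\ge(1-\gamma)/2$, either condition gives $\bar\rho\log n\to0$. By Lemma 2, $\pi_{m+1}=O_p\{(d/n)^{1/2}\}$, while $\pi_l$ is of exact order $\lambda_l$ for $l\le m$. Thus w.h.p. $\hat m=m$ and $\bar\kappa$ is of exact order $d^{-\alpha_m}$.

Under (i), (20) holds because $n^{2/p}\bar\rho^2\le1$. Under (ii), it holds because $\alpha_m>\alpha_*$ is equivalent to
$$1-2\alpha_m<(3/2-2/p)\gamma\quad\text{and}\quad1-(2+4/p)\alpha_m<(1-2/p)\gamma.$$
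Finally, $\kappa\tau=O(\bar\rho\tau)=o_p(1)$, so (C-i) holds with $L=1$. Theorem 2 applies.

For Corollary 1, take $p=4$ and $\bar\rho^2=(1+d^{1-2\alpha_j})/n$. Then $\rho=O(\bar\rho)$ and $\kappa=O(\bar\kappa)$, and either condition gives (20). Moreover, $\kappa^L\tau=O(d^{-1/4}n^{1/4})=O(1)$. □

*Proof of Theorem 4.* Put $\theta=d^\alpha$ and $\ell=n^{2\delta}$, where $\delta>0$ is small. In each of two cases we construct two priors on $\mathcal P_d(\alpha,p)$. The value of $\lambda_1$ is constant under each prior, and the two values have relative difference at least $c\ell n^{-1/2}$. By the usual reduction to testing, it suffices to show that the total variation distance between the two laws of the sample tends to zero.

Each distribution has a *common* normal component of weight $1-\varepsilon$ and a *rare* one of weight $\varepsilon$, with $n\varepsilon\to\infty$. Revealing the component labels can only increase the distance. We may thus condition on the labels and assume that at most $2n\varepsilon$ observations are rare.

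*Case 1: $\alpha$ is less than the first term in (3).* Then $\alpha<1/2$ and $\theta^2n^{3/2-2/p}=O(d^{1-c})$. Put
$$\eta=\ell n^{-1/2},\qquad\varepsilon=\ell\eta^2=\ell^3/n,\qquad\sigma^2=\varepsilon^{-2/p},\qquad b=\frac{\theta\eta}{\varepsilon\sigma^2}\le\ell\theta n^{1/2-2/p}.$$
Let $\Gamma_h(a)=I_d+(a-1)hh^\top$, where $h$ is uniform on the unit sphere. Under prior $\iota\in\{1,2\}$, the common component is $N(0,\Gamma_h(\theta))$ and the rare component is $N(0,\sigma^2\Gamma_h(\iota b))$.

Then $\lambda_1=\theta(1-\varepsilon+\iota\eta)$, and the other eigenvalues equal $1-\varepsilon+\varepsilon^{1-2/p}\in[1,2]$. For $i\ge2$ we have $E|z_{i1}|^p\le3(1+\varepsilon\sigma^p)=6$. The common component contributes $3+o(1)$ to $E(z_{11}^4)$, and the rare one contributes $O(\eta^2/\varepsilon)=o(1)$. Thus the moment requirements hold.

We change $b$ to $2b$ for one rare observation $x$ at a time. Put $S=\|x\|^2/\sigma^2$ and $t=h^\top x/\|x\|$. By rotation invariance, $(x,h)$ is distributed as
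$$\big(\sigma S^{1/2}e,\ te+(1-t^2)^{1/2}v\big),$$
where $(e,v)$ is a uniform orthonormal pair independent of $(S,t)$. Before the change, $S=bg^2+\chi^2_{d-1}$ and $t^2=bg^2/S$, with $g$ standard normal and independent of the chi-square variable. Let $(S',t')$ be the corresponding pair with $2b$. Then $E(t^2+t'^2)\le Cb/d$.

The $\chi^2_{d-1}$ density is unimodal with maximum $O(d^{-1/2})$. A shift by $bg^2$ thus changes it by $O(bg^2d^{-1/2})$ in total variation. We can therefore couple the two pairs so that $P(S\ne S')\le Cbd^{-1/2}$. Use the same $(e,v)$ for both. The two versions of $x$ then agree when $S=S'$, and the two axes satisfy $|\sin\angle(h,h')|\le|t|+|t'|$.

Given these variables, the other observations are independent and normal. The Kullback–Leibler divergence between $N(0,\Gamma_h(a))$ and $N(0,\Gamma_{h'}(a))$ is $\frac12(a+a^{-1}-2)\sin^2\angle(h,h')$. By Pinsker's and Jensen's inequalities, one change moves the law of the sample by at most
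$$Cbd^{-1/2}+C\big[\{n\theta+\ell^3(b+b^{-1})\}\,b/d\big]^{1/2}.$$
There are at most $2\ell^3$ changes, so the total distance is at most
$$C\ell^3\big\{\ell\theta^2n^{3/2-2/p}/d+\ell^5\theta^2/d\big\}^{1/2}.$$
This tends to zero when $\delta$ is small.

*Case 2: $\alpha$ is at least the first term in (3) and less than the second.* Then $d=O(\theta^2n^{3/2-2/p})$ and $\theta^{2+4/p}n^{1-2/p}=O(d^{1-c})$. Together these give $\theta=O(d^{-c}n^{1/2})$. Put
$$\eta=\ell\theta n^{-1/2},\qquad\varepsilon=\ell\eta^2,\qquad k=\lfloor d\varepsilon^{1-2/p}/2\rfloor.$$
For small $\delta$ we have $\eta\to0$, $\varepsilon\to0$ and $k\to\infty$. Also,
$$(n\varepsilon)^2/k\le C\ell^6\theta^{2+4/p}n^{1-2/p}/d\to0.\tag{21}$$

Write $I_d=ee^\top+\Pi+\Pi'$, a sum of mutually orthogonal projections in which $\Pi$ has rank $k$. Let $A=\theta(1+\eta)$ and $\zeta=\theta\eta/\{4(A-1)\}$. The common component is $N(0,(\theta ee^\top+\Pi')/(1-\varepsilon))$, and the rare component is $N(0,\Gamma/\varepsilon)$. Under the two priors, $\Gamma$ is respectively
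$$\Gamma_0=\theta\eta\,ee^\top+\Pi\quad\text{and}\quad\Gamma_v=\Gamma_0+\tfrac12(\theta\eta)^{1/2}(ev^\top+ve^\top)+\zeta vv^\top,$$
where $v$ is uniform on the unit sphere of the range of $\Pi$.

In both cases $\Sigma=I_d+uu^\top$, with $u=(A-1)^{1/2}e$ and $u=(A-1)^{1/2}e+\zeta^{1/2}v$ respectively. Hence $\lambda_1$ is $A$ or $A+\zeta$, and $\zeta/A\sim\ell n^{-1/2}/4$.

We check the moments. We have $h_1^\top\Gamma h_1\le3\theta\eta$ for large $d$, so the rare component contributes $O(\eta^2/\varepsilon)=o(1)$ to $E(z_{11}^4)$. The common one contributes $3+o(1)$. Since $\Gamma\preceq\Sigma$, the compression of $\Gamma$ to $u^\perp$ has eigenvalues at most 1, and its rank is at most $k+1$. Every symmetric matrix has constant diagonal in some orthonormal basis. We can thus choose the basis $h_2,\dots,h_d$ of $u^\perp$ so that
$$h_i^\top\Gamma h_i\le(k+1)/(d-1)\le\varepsilon^{1-2/p}.$$
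Then $E|z_{i1}|^p\le3\{(1-\varepsilon)^{1-p/2}+1\}\le10$ for $i\ge2$.

It remains to compare the rare observations, for which we use Ingster's second moment method [8]. After a fixed linear rescaling, each has law $N(0,I_{k+1})$ or $N(0,I_{k+1}+\Delta_v)$, where $\Delta_v=(ev^\top+ve^\top)/2+\zeta vv^\top$. Call the densities $f_0$ and $f_v$. For $t=v^\top v'$ and $\zeta\le1/4$, Gaussian integration gives
$$\int\frac{f_vf_{v'}}{f_0}=\det(I_{k+1}-\Delta_v\Delta_{v'})^{-1/2}=\{(1-t/4)^2-\zeta^2t^2\}^{-1/2}\le(1-|t|/2)^{-1}\le\exp(|t|).$$
The chi-square divergence between the two laws of the sample is therefore at most $E\exp(2n\varepsilon|v^\top v'|)-1$, where $v$ and $v'$ are independent. The variable $k^{1/2}v^\top v'$ is sub-Gaussian uniformly in $k$, so this bound tends to zero by (21). □

## References

[1] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787–803.

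[2] S. Anatolyev, A. Mikusheva, Factor models with many assets: strong factors, weak factors, and the two-pass procedure, J. Econometrics 229 (2022) 103–126.

[3] Z. Bao, K. M. Cheong, Y. Li, J. Qiu, Spike estimation from heteroscedastic noise via random splitting, arXiv:2609.11169 (2026).

[4] A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin, On the principal components of sample covariance matrices, Probab. Theory Related Fields 164 (2016) 459–552.

[5] T. T. Cai, X. Han, G. Pan, Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices, Ann. Statist. 48 (2020) 1255–1280.

[6] Y. Chen, C. Cheng, J. Fan, Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices, Ann. Statist. 49 (2021) 435–458.

[7] V. Choulakian, Taxicab correspondence analysis, Psychometrika 71 (2006) 333–345.

[8] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

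[9] S. Jung, J. S. Marron, PCA consistency in high dimension, low sample size context, Ann. Statist. 37 (2009) 4104–4130.

[10] C. M. Le, E. Levina, R. Vershynin, Concentration and regularization of random graphs, Random Structures Algorithms 51 (2017) 538–561.

[11] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[12] Y. Nakayama, Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction, arXiv:2611.29058 (2026).

[13] G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012) 237–323.

[14] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[15] M. Rudelson, R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, J. ACM 54 (2007), Article 21.

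[16] W. Seo, Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix, arXiv:2604.26178 (2026).

[17] W. Wang, J. Fan, Asymptotics of empirical eigenstructure for high dimensional spiked covariance, Ann. Statist. 45 (2017) 1342–1374.

[18] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix, J. Multivariate Anal. 101 (2010) 2060–2077.

[19] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations, J. Multivariate Anal. 105 (2012) 193–215.

[20] K. Yata, M. Aoshima, PCA consistency for the power spiked model in high-dimensional settings, J. Multivariate Anal. 122 (2013) 334–354.
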